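\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\upshape(\roman*)}

\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fco}{\mathcal{F}_{\mathrm{co}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

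\title[Evolutionarily Stable Preferences and the Core]
{Evolutionarily Stable Preferences and the Core in Multi-player Games with Coalitional Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Evolution of preferences, multi-mutation stability, multi-player games, core equivalence, correlation}

\begin{abstract}
We study which payoffs evolutionarily stable, observable preferences can sustain when a finite $n$-player game is played by $n$ populations and each coalition shares a private, payoff-irrelevant signal. Preferences are arbitrary utility functions on profiles of signal-contingent plans. Suppose first that players can make sufficiently large side payments. As the signals become finer, the stable payoffs of every order converge to the core of the von Neumann--Morgenstern characteristic function if that core has full dimension, and eventually nothing is stable if it is empty. Without side payments, we characterize the limits of infinite-order stable payoffs, up to boundary cases, by a weighted core in which punishments must also deter mutants who pose as punishers.
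\end{abstract}
\maketitle


\section{Introduction}

In the \emph{indirect evolutionary approach} of \citet{GY}, preferences determine behavior and material payoffs determine which preferences survive. When preferences are observable, mutants can recognize each other and coordinate, so that stable outcomes must be efficient \citep{DEY}.\footnote{The argument goes back to the secret handshake of \citet{Robson}. Polymorphic groups of mutants in two-player games are treated by \citet{HK} and \citet{HM}.} With more than two players, efficiency is only one requirement among many, because mutants may fill any subset of the positions in a match and act there as a coalition.

\citet{TJ18,TJ24} develop this observation. They define stability against any number of simultaneous mutations and show that a \emph{strict union equilibrium}, from which every deviation lowers the deviating coalition's total payoff, is stable of all orders. They interpret this as a link between preference evolution and the core of a game with transferable utility. The link is incomplete, however. Their necessary conditions concern efficiency. Their sufficient conditions for multiple populations rest on incumbents who have dominant strategies and never retaliate, and so apply only to strict Nash equilibria. A point of the core, in contrast, is typically sustained by threats. This leaves a basic question: \emph{are the payoffs that evolutionarily stable preferences can sustain those of the core?}

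We answer this question in their multi-population model, for games in which coalitions can correlate their actions. We give each coalition a private, payoff-irrelevant signal with $K$ equally likely values. The result is again a finite game, whose actions are signal-contingent plans, and the definition of stability applies to it unchanged.

Our main conclusion is a core equivalence theorem (Theorem~\ref{thm:TU}). Take any finite game and allow sufficiently large side payments. Then every stable payoff vector satisfies the core inequalities up to an error of order $1/K$. Conversely, every core point at which all proper coalitions have slack is a limit of infinite-order stable payoff vectors. If the core has full dimension, the stable payoffs of every order therefore converge to it. Correlation and side payments are the two assumptions from which \citet{vNM} derive the characteristic function. Binding agreements are not assumed.

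We deduce this from a theorem for games without side payments (Theorem~\ref{thm:NTU}), which identifies the limits of infinite-order stable payoffs up to boundary cases. The answer there differs from a conventional core in two ways. Coalitions that can be equally frequent among rare mutants compensate one another, so they must be evaluated with common welfare weights. Moreover, a mutant can join in a punishment and collect whatever the punishers earn. Along the way we show that infinite-order stability always implies efficiency among correlated strategies. For three or more players, \citet{TJ18} obtain this only for rational payoffs and probabilities.

The difficult direction is sufficiency. An incumbent's utility depends on the profile played and cannot refer to which opponents are mutants. Stability, meanwhile, must hold in every post-entry equilibrium. Hence a single utility function for each population has to make \emph{all} equilibria among the remaining players punish \emph{whichever} coalition has invaded, even when some invaders behave like incumbents who are punishing somebody else. Without signals this can be impossible (Example~\ref{ex:signals}). With fine signals, Theorem~\ref{thm:enforce} shows that any nested family of convex targets that the outsiders are physically able to reach can be approximately enforced by preferences.

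Several of our tools have precedents. \citet{Birmpas} design the utility function of one follower so as to control one leader, and we borrow their device of tying a target action with a punishing reply. \citet{COC} use shared randomness to let programs simulate a repeated game and deter unilateral deviations. Dividing a lottery into many pieces and blaming the first failure is an idea of \citet{AM92}, and representing a given map by best replies in an enlarged game is in the spirit of \citet{GW}. Endogenous welfare weights come from \citet{Shapley} and the theory of the inner core \citep{Qin}.\footnote{\citet{Aumann59} reaches a core of the normal form through strong equilibria of the repeated game. \citet{Agastya} and \citet{Newton} study adaptive bargaining processes that select core allocations of a given characteristic function. In all of these models preferences are fixed.}

Section~\ref{sec:basic} sets out the model. Section~\ref{sec:coal} translates invasions into coalitional deviations and states the enforcement theorem. Sections~\ref{sec:NTU} and~\ref{sec:TU} treat games without and with side payments, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:rules} constructs the incumbents' responses, and Appendix~\ref{app:proofs} contains the remaining proofs.


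\section{Basic Notions and Notation}\label{sec:basic}

\subsection*{The Underlying Game and Its Signals}

Let $G=(N,(A_i),(\pi_i))$ be a finite game with $N=\{1,\dots,n\}$, $n\geq2$, and $|A_i|\geq2$ for all $i$. The function $\pi_i$ is player~$i$'s material payoff, extended to lotteries by expectation. For $S\subseteq N$ we write $-S=N\setminus S$, $A_S=\prod_{i\in S}A_i$, $A=A_N$, and $x(S)=\sum_{i\in S}x_i$ for $x\in\R^N$. A pair $(\varphi_S,\varphi_{-S})\in\Delta A_S\times\Delta A_{-S}$ stands for the product lottery. The cooperative payoff region is the polytope $\Fco=\pi(\Delta A)$. Its Pareto frontier $P(\Fco)$ is a finite union of faces and hence closed.

We write $[k]=\{1,\dots,k\}$ and $\one=(1,\dots,1)$. Distances between payoff vectors are in the supremum norm, and distances between lotteries are in total variation. Let
\[
\rho=\max_{i\in N}\,(\max\pi_i-\min\pi_i).
\]
Lotteries at distance $\delta$ have payoff vectors at distance at most $\rho\delta$. Every lottery on $A_S$ has a \emph{$K$-rounding}: a lottery within distance $|A|/K$ of it, with the same or a smaller support, whose probabilities are multiples of $1/K$.

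\begin{Def}
For each nonempty $Q\subseteq N$, let $\omega_Q$ be a signal that is uniform on $[K]$ and is observed by exactly the members of $Q$. The signals are independent. A \emph{plan} of player~$i$ is a map from $(\omega_Q)_{Q\ni i}$ to $A_i$. The finite game whose actions are the plans and whose material payoffs are the expected values of $\pi$ is denoted by $G[K]$.
\end{Def}

The signals form a correlation device in the sense of \citet{Aumann74}. They do not change $\Fco$, and we keep the symbol $\pi$ for payoffs in $G[K]$. A coalition $S$ can carry out any $K$-rounding by pure plans that depend only on $\omega_S$. Its actions are then independent of those of $-S$, whatever strategies the latter use.

\subsection*{Multi-mutation Stability}

We recall the model of \citet[Section~4]{TJ18}, which applies to any finite game. There is one population for each player. A \emph{type} is a von Neumann--Morgenstern utility function on the pure profiles of the game.\footnote{In $G[K]$ these are profiles of plans. A type may thus care about how the opponents would act at signals other than the realized ones, and our construction uses this. A type's utility cannot depend on the opponents' types, as it can in \citet{HK}.} A \emph{configuration} $(\mu,b)$ consists of a finite-support distribution $\mu_i$ of types in each population and, for each tuple $\bth\in\spt\mu=\prod_i\spt\mu_i$, a Nash equilibrium $b(\bth)$ of the game with utility functions $\bth$. It is \emph{monomorphic} if $\spt\mu$ is a single tuple. Opponents are drawn independently, and the fitness of a type is its expected material payoff.

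A \emph{mutation} specifies a nonempty $J\subseteq N$ and, for each $j\in J$, a finite-support distribution $\upsilon_j$ of new types. Its \emph{order} is $\max_j|\spt\upsilon_j|$. After entry, population $j\in J$ has the distribution $(1-\varepsilon_j)\mu_j+\varepsilon_j\upsilon_j$. A \emph{focal equilibrium} assigns a Nash equilibrium to every post-entry tuple of types and agrees with $b$ on $\spt\mu$.

\begin{Def}\label{def:stable}
A configuration is \emph{stable of order~$m$} if, for every mutation of order~$m$ and every focal equilibrium, there is $\bar\varepsilon>0$ such that one of the following holds whenever $0<\varepsilon_j<\bar\varepsilon$ for all $j\in J$.
\begin{enumerate}
\item Some mutant type has a strictly lower fitness than every incumbent type in its population.
\item Within each population, all types have equal fitness.
\end{enumerate}
It is \emph{stable} if it is stable of order~$1$, and \emph{infinite-order stable} if it is stable of every order.
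\end{Def}

For $m\in\{1,2,\dots,\infty\}$, let $V_m(G)$ be the set of vectors $\pi(b(\bth))$, where $(\mu,b)$ is stable of order~$m$ in $G$ and $\bth\in\spt\mu$.\footnote{In a stable configuration this vector does not depend on $\bth$ \citep[Theorem~3.8]{TJ24}.} Stability of one order implies stability of the lower orders \citep[Section~4]{TJ18}, so $V_\infty(G)\subseteq V_m(G)\subseteq V_1(G)$.


\section{Mutant Groups as Coalitions}\label{sec:coal}

\subsection*{Invasion and Resistance}

For a tuple of types $\bth$ and $S\subseteq N$, let $E_S(\bth)$ be the set of mixed profiles at which every $i\notin S$ plays a best reply according to $\theta_i$. These are the profiles that can occur when mutants occupy the positions in $S$. Each $E_S(\bth)$ is compact, and $E_S(\bth)\subseteq E_R(\bth)$ whenever $S\subseteq R$.

Matches with mutant set $S$ have a frequency of order $\prod_{j\in S}\varepsilon_j$. If $\varepsilon_j$ is about $t^{q_j}$ for a small $t$, this frequency is of order $t^{q(S)}$. The next definition singles out the families of coalitions that can be equally frequent.

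\begin{Def}
A nonempty family $\cL$ of subsets of $N$ is \emph{level} if there is $q\in\R^N_{++}$ such that $q(S)=1$ for all $S\in\cL$.
\end{Def}

Any single nonempty coalition forms a level family, as do the coalitions of a given positive size. No member of a level family contains another. In particular, every level family other than $\{N\}$ consists of proper coalitions. The following two propositions hold in all finite games, with or without signals.

\begin{prop}\label{prop:nec}
Let $(\mu,b)$ be a configuration, let $\bth\in\spt\mu$ and $v=\pi(b(\bth))$, and put $X_S=\conv\{\pi(\sigma)-v\mid\sigma\in E_S(\bth)\}$.
\begin{enumerate}
\item If $(\mu,b)$ is stable, there are no nonempty $S$ and $\sigma\in E_S(\bth)$ with $\pi_i(\sigma)>v_i$ for all $i\in S$.
\item If $(\mu,b)$ is infinite-order stable, there are no level family $\cL$ and vectors $x^S\in X_S$ with $\sum_{S\in\cL:\,i\in S}x^S_i>0$ for all $i\in\bigcup\cL$.
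\item If $(\mu,b)$ is infinite-order stable, then $v\in P(\Fco)$.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:suf}
Consider a monomorphic configuration with types $\bth$ and payoff vector $v\in P(\Fco)$. Suppose that for each level family $\cL\neq\{N\}$ there is $\lambda^{\cL}\in\R^N_{++}$ such that
\[
\sum_{i\in S}\lambda^{\cL}_i\bigl(\pi_i(\sigma)-v_i\bigr)<0
\]
whenever $S\in\cL$, $\sigma\in E_S(\bth)$, and $\pi(\sigma)\neq v$. Then the configuration is infinite-order stable.
\end{prop}

With dominant strategies and equal weights, Proposition~\ref{prop:suf} yields the results of \citet{TJ18} on the infinite-order stability of strict union equilibria and of cooperatively efficient strict $(n-1)$-union equilibria in multiple populations.

\subsection*{Enforcement by Preferences}

These propositions test given preferences. To find the stable payoffs we must know which punishments preferences can produce. It is not enough that an effective punishment exists for each coalition.

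\begin{example}\label{ex:signals}
Let $n=3$ and $A_i=\{0,1\}$. The profile $(0,0,0)$ pays zero to everyone, and every other profile with $a_1=0$ pays $-1$ to everyone. When $a_1=1$, the payoffs are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{r|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{$a_3=0$} & \multicolumn{1}{c}{$a_3=1$}\\ \cline{2-3}
$a_2=0$ & $-1$, $-1$, $-1$ & $1$, $-3$, $1$\\ \cline{2-3}
$a_2=1$ & $1$, $1$, $-3$ & $1$, $-2$, $-2$\\ \cline{2-3}
\end{tabular}
\end{center}
\smallskip
The profile $(0,0,0)$ is a strict Nash equilibrium and maximizes the total payoff. Any player can hold the other two to a negative total by choosing action~$1$. Against player~$2$ or~$3$ alone, the others make all payoffs negative if player~$1$ chooses $0$ and the remaining player chooses $1$. Against player~$1$ alone, they do so by playing $(0,0)$ with probability $3/4$ and $(1,1)$ with probability $1/4$.

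Nevertheless, the payoff vector $0$ is not in $V_1(G)$. Suppose that types $\bth$ earn it in a stable configuration. Players~$1$ and~$2$ both gain at $(1,1,0)$, so by Proposition~\ref{prop:nec}(i) the best reply of $\theta_3$ to $a_1=a_2=1$ is $1$. Likewise, the best reply of $\theta_2$ to $a_1=a_3=1$ is $1$. Then $(1,1,1)\in E_{\{1\}}(\bth)$, and player~$1$ gains there, a contradiction. Each incumbent treats the other as the mutant's accomplice, and the mutant profits from this.
\end{example}

Fine signals remove obstacles of this kind in every game. Call a family $(\cC_S)_{S\subsetneq N}$ of convex subsets of $\R^N$ \emph{enforceable} if $\cC_S\subseteq\cC_R$ whenever $S\subseteq R$, and if for every $S\subsetneq N$ and $\varphi_S\in\Delta A_S$ there is $\varphi_{-S}\in\Delta A_{-S}$ with $\pi(\varphi_S,\varphi_{-S})\in\cC_S$.\footnote{For each $S$, this is the condition of \citet{Blackwell} for approachability of a convex set. For $S=\varnothing$ it says that $\cC_\varnothing$ meets $\Fco$.}

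\begin{thm}\label{thm:enforce}
Let $(\cC_S)$ be enforceable and let $\delta>0$. For all sufficiently large $K$, and for every profile $s^*$ of plans in $G[K]$ that depend only on $\omega_N$, there are types $\bth$ with the following properties.
\begin{enumerate}
\item The profile $s^*$ is a Nash equilibrium for $\bth$.
\item For every $S\subsetneq N$ and $\sigma\in E_S(\bth)$, we have $\pi(\sigma)=p\,\pi(s^*)+(1-p)y$ for some $p\in[0,1]$ and some $y\in\Fco$ within distance $\delta$ of $\cC_S$.
\end{enumerate}
\end{thm}

The idea is as follows. The values of $\omega_N$ are divided into ordered blocks. Away from $s^*$, an incumbent wants to follow a common instruction in a block provided that the opponents' plans follow it in all earlier blocks. The first player to fail is then necessarily a mutant, and all incumbents identify the same one. In the later blocks they exclude that player and repeat the procedure with the signal of the smaller coalition, which the excluded player cannot see. Outside an event of small probability, the procedure ends with a group that contains all the incumbents and follows its instruction. This group may still contain mutants, but the targets are nested, so these mutants cannot move the payoff out of the target meant for them.


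\section{The Case without Side Payments}\label{sec:NTU}

\subsection*{Defensible Payoffs}

We now state a condition that involves only the material payoffs of $G$.

\begin{Def}\label{def:defensible}
A vector $v\in\R^N$ is \emph{defensible} if weights $\lambda^{\cL}\in\R^N_{++}$ can be assigned to the level families $\cL\neq\{N\}$ so that, for every $S\subsetneq N$ and every $\varphi_S\in\Delta A_S$, some $\varphi_{-S}\in\Delta A_{-S}$ satisfies
\begin{equation}\label{eq:def}
\sum_{i\in R}\lambda^{\cL}_i\bigl(\pi_i(\varphi_S,\varphi_{-S})-v_i\bigr)<0
\quad\text{for all such $\cL$ and all $R\in\cL$ with $R\supseteq S$.}
\end{equation}
The set of defensible vectors is denoted by $\cD$.
\end{Def}

For $R=S$, inequality~\eqref{eq:def} is a core condition with weights. For $R\supsetneq S$, it requires the punishment of $S$ to remain effective when the members of $R\setminus S$ are mutants who take part in it. The set $\cD$ is open and is preserved by raising coordinates. Hence $v$ lies in its closure $\overline{\cD}$ if and only if $v+\delta\one\in\cD$ for all $\delta>0$. For two players, $\cD$ is the set of vectors that give each player more than his minimax value.

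\subsection*{Stability Results}

\begin{thm}\label{thm:NTU}
Let $G$ be any finite game as in Section~\ref{sec:basic}.
\begin{enumerate}
\item If $v\in V_\infty(G[K])$, then $v\in P(\Fco)$, and $v+\delta\one\in\cD$ for every $\delta>\rho|A|/K$.
\item If $v\in P(\Fco)\cap\cD$, then for all sufficiently large $K$ there is a monomorphic, infinite-order stable configuration in $G[K]$ that plays a pure profile of plans and has a payoff vector within $\rho|A|/K$ of $v$. If $v=\pi(a^*)$ for some $a^*\in A$, the configuration can be chosen to play $a^*$ at all signals.
\end{enumerate}
\end{thm}

In terms of the lower and upper limits of a sequence of sets, the theorem gives
\[
P(\Fco)\cap\cD\ \subseteq\ \liminf_{K\to\infty}V_\infty(G[K])\ \subseteq\ \limsup_{K\to\infty}V_\infty(G[K])\ \subseteq\ P(\Fco)\cap\overline{\cD}.
\]
As in folk theorems for repeated games, only boundary points remain undecided. The upper bound covers polymorphic configurations, so polymorphism among the incumbents adds nothing in the limit except possibly on that boundary.

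\begin{Rem}
The punishments listed in Example~\ref{ex:signals} show that $0$ is defensible there, with equal weights. Thus the profile $(0,0,0)$, which is not even stable in $G$, is infinite-order stable in $G[K]$ for all large $K$. The signals cannot be dropped from part~(ii), even when play among incumbents makes no use of them.
\end{Rem}


\section{The Case with Side Payments}\label{sec:TU}

\subsection*{Transfers and the Characteristic Function}

For $B>0$, let $G^B$ be the finite game in which player~$i$ chooses an action $a_i\in A_i$ and, at the same time, a recipient $k_i\in N$ of the amount $B$. A player who names himself keeps the money. The material payoff of $i$ is
\[
\pi^B_i(a,k)=\pi_i(a)-B+B\,\bigl|\{j\in N\mid k_j=i\}\bigr|.
\]
Transfers are thus unilateral and unconditional. Smaller amounts can be transferred in expectation by randomizing.

The characteristic function of $G$ is
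\[
w(S)=\max_{\varphi_S\in\Delta A_S}\ \min_{\varphi_{-S}\in\Delta A_{-S}}\ \sum_{i\in S}\pi_i(\varphi_S,\varphi_{-S}),
\]
where the maximum and the minimum may be interchanged. Its core is
\[
\Core(w)=\{\,v\in\R^N\mid v(N)=w(N)\text{ and }v(S)\geq w(S)\text{ for all }S\subseteq N\,\}.
\]
Let $\Core^\circ(w)$ be the subset on which $v(S)>w(S)$ for every nonempty $S\subsetneq N$. It is nonempty exactly when the core has the full dimension $n-1$, and it is then dense in the core.

\subsection*{Stability Results}

Below, $\rho$, $A$, and $w$ refer to the original game $G$.

\begin{thm}\label{thm:TU}
Let $G$ be any finite game as in Section~\ref{sec:basic}, let $B>(n+1)\rho$, and let $m\in\{1,2,\dots,\infty\}$.
\begin{enumerate}
\item Every $v\in V_m(G^B[K])$ satisfies $v(N)\leq w(N)$ and $v(S)\geq w(S)-n\rho|A|/K$ for all $S\subseteq N$.
\item Every $v\in\Core^\circ(w)$ is the limit of vectors $v^K\in V_m(G^B[K])$, defined for all sufficiently large $K$.
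\item If $\Core(w)$ has dimension $n-1$, then $V_m(G^B[K])$ converges to $\Core(w)$ in the Hausdorff metric as $K\to\infty$. If $\Core(w)$ is empty, then $G^B[K]$ has no stable configuration for large $K$.
\end{enumerate}
\end{thm}

Transfers play two roles. They let a group of mutants share its gains, which leaves only its total payoff relevant. They also let the punishers share their proceeds evenly, so that a coalition cannot profit by placing some of its members among them.

\begin{Rem}
Definition~\ref{def:stable} lets $\bar\varepsilon$ depend on the mutation and on the focal equilibrium, whereas \citet{TJ24} use a uniform barrier. The configurations constructed for part~(ii) have a uniform barrier, as we verify at the end of the proof. Theorem~\ref{thm:TU} therefore holds under either convention.
\end{Rem}

In a symmetric game,\footnote{That is, all $A_i$ coincide and $\pi_{\tau(i)}(a_1,\dots,a_n)=\pi_i(a_{\tau(1)},\dots,a_{\tau(n)})$ for every permutation $\tau$ of $N$. The players are still drawn from $n$ populations.} a random assignment of roles can take the place of transfers.

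\begin{cor}\label{cor:sym}
Let $G$ be symmetric and let $\bar v=(w(N)/n)\one$. If $\bar v\in\Core^\circ(w)$, then $\bar v\in\liminf_K V_\infty(G[K])$. If $\bar v\notin\Core(w)$, then $\bar v\notin\limsup_K V_\infty(G[K])$.
\end{cor}

With neither transfers nor symmetry, mutants who pose as punishers can upset a point of $\Core^\circ(w)$, however fine the signals are.

\begin{example}\label{ex:mimic}
Change the payoffs of Example~\ref{ex:signals} at $a_1=1$ to the following.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{r|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{$a_3=0$} & \multicolumn{1}{c}{$a_3=1$}\\ \cline{2-3}
$a_2=0$ & $2$, $-3$, $-3$ & $2$, $-3$, $-3$\\ \cline{2-3}
$a_2=1$ & $-1$, $6$, $-7$ & $2$, $-3$, $-3$\\ \cline{2-3}
\end{tabular}
\end{center}
\smallskip
Here $w(N)=0$. Each player still holds the other two to a negative total by choosing~$1$. Players~$2$ and~$3$ can each be punished as before, and $(a_2,a_3)=(1,0)$ holds player~$1$ to $-1$. So the vector $0=\pi(0,0,0)$ lies in $\Core^\circ(w)$.

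Suppose that types $\bth$ earn $0$ in an infinite-order stable configuration of $G[K]$. When player~$1$ always chooses~$1$, we have $(\pi_1,\pi_2)=(2-3p,\,9p-3)$, where $p$ is the probability that $(a_2,a_3)=(1,0)$. Some such profile belongs to $E_{\{1\}}(\bth)\subseteq E_{\{1,2\}}(\bth)$, and Proposition~\ref{prop:nec}(i) forces $p\geq2/3$ there. By choosing $a_2=0$, the coalition $\{1,2\}$ can also obtain $p=0$. A convex combination has $p=1/2$ and pays its members $(1/2,3/2)$, contrary to Proposition~\ref{prop:nec}(ii). Hence $0\notin V_\infty(G[K])$ for every $K$.
\end{example}


\section{Conclusion}\label{sec:concl}

When coalitions have fine private signals and can make large side payments, the evolution of observable preferences in separate populations selects the core, provided that the core has full dimension. Groups of mutants do the blocking, and the incumbents' preferences carry out the threats. Without side payments, and apart from boundary cases, infinite-order stability selects the efficient defensible payoffs.

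Three questions remain open. We have not decided the points on the boundary of $\cD$, or those of a nonempty core of lower dimension. Our construction needs a very large $K$ and preferences over contingent plans, and we do not know how much can be achieved with preferences over realized actions alone. Finally, the incumbents exclude opponents by their positions, so the argument does not extend to anonymous matching within a single population.


\appendix
\section{Construction of Response Rules}\label{app:rules}

Fix an enforceable family $(\cC_S)$. We first describe how the incumbents should respond. Utility functions that produce these responses are supplied in Appendix~\ref{app:proofs}.

A \emph{signal system} for a nonempty $T\subseteq N$ is a family $(\omega_Q)_{\varnothing\neq Q\subseteq T}$ of independent signals, each uniform on a finite set $\Omega_Q$. Let $P_j$ be the set of maps from $(\omega_Q)_{j\in Q\subseteq T}$ to $A_j$. For $j\notin T$, such a plan is just an action. A \emph{play} is a random tuple $s\in\prod_{j\in N}P_j$ that is independent of the signals. Its components may be correlated with one another. Its \emph{payoff} is the expected value of $\pi$.

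A \emph{rule} for $i\in T$ is a map $F_i\colon\Delta P_{-i}\to P_i$. Player~$i$ \emph{$\gamma$-obeys} $F_i$ in a play if every plan in the support of $s_i$ equals $F_i(z)$ for some $z$ within distance $\gamma$ of the unconditional law of $s_{-i}$. We call such a $z$ an \emph{estimate}.

We use the following \emph{reduction}. Suppose that the signals split into independent components, some of which form a signal system for $T'\subseteq T$. Fix some of the other components, draw the rest at random, and substitute these values into $s$. The result is a play $s'$ for the smaller system, and its payoff is the payoff of $s$ conditional on the fixed values. The law of $s'_{-i}$ is the image of the law of $s_{-i}$ under a Markov kernel that does not depend on the play. Applying this kernel does not increase distances, so it takes estimates to estimates.

\begin{lem}\label{lem:rules}
For every nonempty $T\subseteq N$ and every $\delta>0$, there are a signal system for $T$, rules $(F_i)_{i\in T}$, and $\gamma>0$ with the following property. If all members of a nonempty set $I\subseteq T$ $\gamma$-obey their rules in a play, then its payoff is within $\delta$ of $\cC_{N\setminus I}$.
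\end{lem}

\begin{proof}
We argue by induction on $|T|$. Put $S=N\setminus T$ and choose $\eta\in(0,1)$ with $((2n+5)\rho+1)\eta\leq\delta$. If $|T|\geq2$, apply the induction hypothesis with tolerance $\eta$ to each $T\setminus\{j\}$, $j\in T$, and call the resulting rules $F_i^{\,j}$. If $|T|=1$, the argument below does not use the induction hypothesis.

\smallskip\noindent
\textbf{Step 1: the instruction.}
Cover $\Delta A_S$ by finitely many open balls of radius $\eta$ with centers $\varphi^k$. Choose $\psi^k\in\Delta A_T$ with $\pi(\varphi^k,\psi^k)\in\cC_S$, and a continuous partition of unity $(p_k)$ subordinate to the cover. Then $\psi(\varphi)=\sum_kp_k(\varphi)\psi^k$ is continuous in $\varphi$. Since $\cC_S$ is convex, $\pi(\varphi,\psi(\varphi))$ is within $\rho\eta$ of $\cC_S$.

Choose integers $H\geq1/\eta$ and $L\geq nH/\eta$, put $\beta=\eta/(10L)$, and choose an integer $M\geq2|A|/\beta$. Order $A_T$. For $u\in[M]$, let $\alpha(\varphi,u)$ be the first element of $A_T$ at which the cumulative probability under $\psi(\varphi)$ is at least $u/M$. For uniform $u$, the law of $\alpha(\varphi,u)$ is within $\beta/2$ of $\psi(\varphi)$.

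Choose $\gamma\leq\beta/2$, no larger than the constants supplied by the induction hypothesis, such that $\psi(\varphi')$ is at distance less than $1/(2M)$ from $\psi(\varphi)$ whenever $\varphi'$ is within $\gamma$ of $\varphi$. For such a pair, $\alpha(\varphi',u)\neq\alpha(\varphi,u)$ requires $u/M$ to be at distance less than $1/(2M)$ from a cumulative probability of $\psi(\varphi)$. This happens for at most $|A|$ values of $u$. Hence
\begin{equation}\label{eq:quantile}
\Pr\bigl(\alpha(\varphi',u)\neq\alpha(\varphi,u)\bigr)\leq\beta/2.
\end{equation}

\smallskip\noindent
\textbf{Step 2: the signals and the rules.}
Let $\omega_T=(c,r,u)$ be uniform on $[H]\times[L]\times[M]$. We call $c$ the \emph{block}. For $Q\subsetneq T$, let $\omega_Q$ have one independent component for each $j\in T\setminus Q$, namely the signal of $Q$ in the system for $T\setminus\{j\}$.

Given a play, let $\varphi\in\Delta A_S$ be the law of $s_S$. For $j\in T$ define the \emph{failure rate}
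\[
d(c,j)=\Pr\bigl(\text{the action of $j$ differs from }\alpha_j(\varphi,u)\bigm|\text{block }c\bigr).
\]
If $i\in T$ and $j\neq i$, then $\varphi$ and $d(c,j)$ are determined by the law of $s_{-i}$. Write $\varphi^z$ and $d^z(c,j)$ for their values when that law is replaced by $z$. For an estimate $z$, \eqref{eq:quantile} gives
\begin{equation}\label{eq:estimate}
|d^z(c,j)-d(c,j)|\leq\gamma+\beta/2\leq\beta.
\end{equation}

Define the thresholds
\[
h_c=\eta\,(2-c/H)\in[\eta,2\eta)
\qquad\text{and}\qquad
\ell_r=\tfrac{\eta}{4}\,(1+r/L)\in(\eta/4,\eta/2].
\]
Consecutive terms of either sequence differ by more than $2\beta$. At $\omega_T=(c,r,u)$, the plan $F_i(z)$ acts as follows.
\begin{itemize}
\item \emph{Comply.} If $d^z(c',j)\leq h_c$ for all $c'<c$ and all $j\in T\setminus\{i\}$, play $\alpha_i(\varphi^z,u)$.
\item \emph{Exclude.} Otherwise, let $(c',j)$ be the lexicographically first pair in $[H]\times(T\setminus\{i\})$ with $d^z(c',j)>\ell_r$. It exists because $h_c>\ell_r$. Follow the plan $F_i^{\,j}(z')$, where $z'$ is the image of $z$ under the reduction that fixes $\omega_T=(c,r,u)$, keeps the system for $T\setminus\{j\}$, and draws all other components.
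\end{itemize}

Now consider a play in which all members of $I$ $\gamma$-obey. Let $c_0$ be the first block $c$ such that $d(c',j)\geq h_c-\beta$ for some $c'<c$ and some $j\in T\setminus I$. If there is none, put $c_0=H+1$.

\smallskip\noindent
\textbf{Step 3: early blocks.}
We claim that in each block $c<c_0$, every $i\in I$ complies under every estimate, so that $d(c,i)\leq\beta/2$ by~\eqref{eq:quantile}. Suppose this holds in all earlier blocks, and let $c'<c$. For $j\in T\setminus I$, the definition of $c_0$ and~\eqref{eq:estimate} give $d^z(c',j)<h_c$. For $j\in I\setminus\{i\}$, we have $d^z(c',j)\leq3\beta/2<h_c$. The claim follows by induction on $c$.

If $c\leq c_0-2$, then also $d(c,j)<h_{c+1}<2\eta$ for $j\in T\setminus I$. In such a block, $T$ plays $\alpha(\varphi,u)$ with probability at least $1-2n\eta$. The actions of $S$ have law $\varphi$ and are independent of $\omega_T$. The payoff conditional on the block is therefore within $\rho(2n\eta+\beta/2)$ of $\pi(\varphi,\psi(\varphi))$, and so within $(2n+2)\rho\eta$ of $\cC_S\subseteq\cC_{N\setminus I}$.

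\smallskip\noindent
\textbf{Step 4: late blocks.}
Let $c_0<c\leq H$. There are $c^*<c_0$ and $j^*\in T\setminus I$ with $d(c^*,j^*)\geq h_{c_0}-\beta$. Every estimate of every $i\in I$ then has $d^z(c^*,j^*)\geq h_{c_0}-2\beta>h_c$. Thus all members of $I$ exclude somebody in block~$c$.

Call $r$ \emph{clear} if $|\ell_r-d(c',j)|>\beta$ for all $(c',j)\in[H]\times T$. At most $nH\leq\eta L$ values of $r$ are not clear. Fix a clear $r$, and let $(c',j)$ be the first pair in $[H]\times T$ with $d(c',j)>\ell_r$. Since $d(c^*,j^*)\geq\eta-\beta>\ell_r$, this pair exists and $c'<c_0$. By Step~3, members of $I$ have failure rates at most $\beta/2<\ell_r$ in block~$c'$. Hence $j\notin I$. By~\eqref{eq:estimate}, every member of $I$ excludes this same $j$ under every estimate.

For each $u$, the reduction at $\omega_T=(c,r,u)$ now yields a play for $T\setminus\{j\}$ in which every $i\in I$ $\gamma$-obeys $F_i^{\,j}$. By the induction hypothesis, the payoff conditional on $\omega_T$ is within $\eta$ of $\cC_{N\setminus I}$.

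\smallskip\noindent
\textbf{Step 5: averaging.}
The remaining values of $\omega_T$ have $c\in\{c_0-1,c_0\}$ or an $r$ that is not clear. Their probability is at most $2/H+\eta\leq3\eta$. Their conditional payoffs are within $\rho$ of $\cC_{N\setminus I}$, because that set meets $\Fco$. The distance to a convex set is a convex function. So the payoff of the play is within $(2n+2)\rho\eta+\eta+3\rho\eta\leq\delta$ of $\cC_{N\setminus I}$.
\end{proof}


\section{Proofs of Theorems}\label{app:proofs}

We begin with a formula for fitness differences. Fix a configuration $(\mu,b)$, a tuple $\bth\in\spt\mu$ with $v=\pi(b(\bth))$, and a mutation in the populations $J$. The \emph{shadow} of a match is the tuple obtained by replacing each mutant from population $j$ with $\theta_j$. Call a focal equilibrium \emph{local} if every match with a shadow $\bth'\neq\bth$ plays $b(\bth')$. If $\mu$ is monomorphic, all focal equilibria are local.

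An \emph{$S$-match} is a match with shadow $\bth$ and mutant set $S$. Its profile lies in $E_S(\bth)$. Conversely, suppose that the mutants have distinct constant utility functions. Then any assignment of profiles in $E_S(\bth)$ to the $S$-matches, $\varnothing\neq S\subseteq J$, defines a local focal equilibrium.

Given a local focal equilibrium, let $x^S$ be the average of $\pi-v$ over the $S$-matches, so that $x^\varnothing=0$. For $i\in S$, let $x^S(\tilde\theta_i)$ be this average conditional on the mutant type $\tilde\theta_i$. These vectors do not depend on the shares $\varepsilon_j$. Put $\varepsilon_j=0$ for $j\notin J$, and
\[
t_j=\frac{\varepsilon_j}{(1-\varepsilon_j)\mu_j(\theta_j)},\qquad t^S=\prod_{j\in S}t_j.
\]
The fitness of $\tilde\theta_i$ minus that of $\theta_i$ equals
\[
\Bigl(\prod_{j\neq i}(1-\varepsilon_j)\mu_j(\theta_j)\Bigr)
\sum_{S\subseteq J\setminus\{i\}}t^S\bigl(x_i^{S\cup\{i\}}(\tilde\theta_i)-x_i^S\bigr).
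\]
It therefore has the same sign as
\begin{equation}\label{eq:fit}
\sum_{S\subseteq J:\,i\in S}t^Sx_i^S(\tilde\theta_i)\;-\;t_i\sum_{S\subseteq J:\,i\notin S}t^Sx_i^S.
\end{equation}
If~\eqref{eq:fit} is nonnegative for all mutant types and positive for one, both alternatives in Definition~\ref{def:stable} fail. For a monomorphic configuration the converse also holds.

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
All mutants in this proof have constant utility functions. Any $S$-match that we do not mention plays $b(\bth)$.

For~(ii), suppose that $\cL$ and $(x^S)$ exist, and let $J=\bigcup\cL$. The inequalities are strict, so we may assume that each $x^S$ comes from a finite lottery on $E_S(\bth)$ whose probabilities are multiples of a common $1/m$. If $\{i\}\in\cL$, no other member of $\cL$ contains $i$, and we may assume that $x^{\{i\}}$ comes from a single profile.

Introduce $m$ equally frequent types, indexed by $\mathbb{Z}/m\mathbb{Z}$, in each population of $J$. In an $S$-match with $S\in\cL$, let the sum of the mutants' indices select a profile from the lottery for $S$. When $|S|\geq2$, this sum is uniform conditional on any one index.\footnote{This is a jointly controlled lottery \citep{AM95}. \citet{TJ18} use the same device for the grand coalition.} Hence $x^S(\tilde\theta_i)=x^S$ in all cases. Take $q\in\R^N_{++}$ with $q(S)=1$ on $\cL$, and choose the shares so that $t_j=t^{q_j}$. Then~\eqref{eq:fit} becomes
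\[
t\Bigl(\sum_{S\in\cL:\,i\in S}x_i^S-t^{q_i}\sum_{S\in\cL:\,i\notin S}x_i^S\Bigr),
\]
which is positive for every $i\in J$ when $t$ is small. So $(\mu,b)$ is not stable of order~$m$. Part~(i) is the case $\cL=\{S\}$ and $m=1$.

For~(iii), suppose that $\varphi\in\Delta A$ satisfies $\pi(\varphi)\geq v$ and, say, $\pi_1(\varphi)>v_1$. We take $J=N$ and alter only the $N$-matches, so that~\eqref{eq:fit} reduces to $t^Nx_i^N(\tilde\theta_i)$.

Let $n\geq3$. The lottery $\varphi$ is a convex combination $\sum_hp_h\varphi^h$, with all $p_h>0$, of finitely many rational lotteries so close to $\varphi$ that $\pi_1(\varphi^h)>v_1$. Let $m$ be a common denominator of their probabilities. Population~$1$ receives one mutant type for each $h$, with the possibly irrational frequency $p_h$. Each other population receives $m$ equally frequent types. In an $N$-match with type $h$, the sum modulo $m$ of the indices in populations $2,\dots,n$ selects a pure profile from $\varphi^h$. For type $h$, the value of $x_1^N(\cdot)$ is $\pi_1(\varphi^h)-v_1>0$. The sum has at least two terms, so for each mutant type in a population $i\neq1$ the value of $x_i^N(\cdot)$ is $\pi_i(\varphi)-v_i\geq0$. Thus $(\mu,b)$ is not infinite-order stable.

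For $n=2$, we may take $\varphi$ itself to be rational. Indeed, if some pure profile has $\pi_2>v_2$, mixing in a little of it makes both inequalities strict, and we can approximate. Otherwise $\pi_2=v_2$ throughout the support of $\varphi$, and one profile in that support has $\pi_1>v_1$. We then let the sum of the two indices select a profile from $\varphi$, and conclude as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suf}]
Suppose that, for some mutation and focal equilibrium, both alternatives in Definition~\ref{def:stable} fail along a sequence of shares tending to zero. Averaging~\eqref{eq:fit} over the mutant types gives, along this sequence,
\begin{equation}\label{eq:avg}
\sum_{S\subseteq J:\,i\in S}t^Sx_i^S-t_i\sum_{S\subseteq J:\,i\notin S}t^Sx_i^S\geq0\qquad(i\in J),
\end{equation}
with at least one strict inequality. Let $\mathcal A$ be the family of sets $S\subseteq J$ with $S\neq N$ and $x^S\neq0$. If $\mathcal A$ is empty, \eqref{eq:avg} forces $J=N$, $x^N\geq0$, and $x^N\neq0$. This contradicts $v\in P(\Fco)$.

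Otherwise, pass to a subsequence along which a fixed $S_0\in\mathcal A$ maximizes $t^S$ over $\mathcal A$, and $t^S/t^{S_0}\to c_S\in[0,1]$ for each $S\in\mathcal A$. We claim that $\cL=\{S\in\mathcal A\mid c_S>0\}$ is level. All coordinates of $y=(-\log t_j)_{j\in J}$ tend to infinity, while $y(S)-y(S_0)$ stays bounded for $S\in\cL$. So $y$ stays within a bounded distance of the subspace
\[
\{\,q\in\R^J\mid q(S)=q(S_0)\text{ for all }S\in\cL\,\},
\]
which must therefore contain a strictly positive vector. Rescaling this vector and extending it by positive coordinates outside $J$ proves the claim.

Divide~\eqref{eq:avg} by $t^{S_0}$ and take the limit. Since $t_i\to0$, and $t^N/t^{S_0}\to0$ if $J=N$, we obtain $\sum_{S\in\cL:\,i\in S}c_Sx_i^S\geq0$ for all $i\in J$. Hence
\[
\sum_{S\in\cL}c_S\sum_{i\in S}\lambda_i^{\cL}x_i^S\geq0.
\]
But for each $S\in\cL$, some $S$-match has a payoff vector other than $v$. By hypothesis every inner sum is then negative, a contradiction.
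\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enforce}]
Apply Lemma~\ref{lem:rules} with $T=N$ and tolerance $\delta/2$, obtaining sets $\Omega_Q$ and $P_j$, rules $F_i$, and $\gamma>0$. Choose a finite set $Z_i\subset\Delta P_{-i}$ so fine that, for each law on $P_{-i}$, all its nearest points in $Z_i$ in the Euclidean norm $\|\cdot\|_2$ are within total variation distance $\gamma$ of it. Choose $\nu$ large enough that the elements of each $Z_i$ can be given distinct nonconstant \emph{codewords} in $A_i^\nu$.

Let $k=\prod_Q|\Omega_Q|$, and let $K'$ be the largest multiple of $k$ not exceeding $K-\nu$. Call a signal of $G[K]$ \emph{regular} if its value is at most $K'$. All signals are regular with probability at least $1-2^n(\nu+k)/K$. Take $K$ so large that $K'>0$ and $2^n(\nu+k)\rho/K\leq\delta/2$.

Identify the regular values of $\omega_Q$ with $\Omega_Q\times[K'/|\Omega_Q|]$. Conditioning on regularity and drawing the second coordinates turns each mixed profile $\sigma$ of $G[K]$ into a play, whose payoff is within $\delta/2$ of $\pi(\sigma)$. Let $\Lambda_i(\sigma_{-i})\in\Delta P_{-i}$ be the law of the opponents' plans in this play. It is the expectation of $\Lambda_i(s_{-i})$ over pure profiles $s_{-i}$ drawn from $\sigma_{-i}$.

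For $z\in Z_i$, define a plan $s_i^z$ in $G[K]$ as follows. If all signals observed by $i$ are regular, apply $F_i(z)$ to their first coordinates. If $\omega_{\{i\}}=K-\nu+h$ with $h\in[\nu]$, play the $h$th letter of the codeword of $z$. Otherwise play a fixed action. These plans are distinct. They also differ from $s_i^*$, which does not depend on $\omega_{\{i\}}$. Let $z_i^*\in Z_i$ be a nearest point to $\Lambda_i(s^*_{-i})$, and set
\begin{align*}
\theta_i(s_i^z,s_{-i})&=2\langle z,\Lambda_i(s_{-i})\rangle-\|z\|_2^2\qquad(z\in Z_i),\\
\theta_i(s_i^*,s_{-i})&=
\begin{cases}
\theta_i(s_i^{z_i^*},s_{-i}) & \text{if }s_{-i}=s_{-i}^*,\\
\theta_i(s_i^{z_i^*},s_{-i})-1 & \text{otherwise.}
\end{cases}
\end{align*}
Every other plan of $i$ has the constant utility $-2$ and is never a best reply.

The first line is the quadratic scoring rule. Against $\sigma_{-i}$, the plan $s_i^z$ has expected utility $\|\Lambda_i(\sigma_{-i})\|_2^2-\|z-\Lambda_i(\sigma_{-i})\|_2^2$. It can thus be a best reply only if $z$ is a nearest point to $\Lambda_i(\sigma_{-i})$, and then $z$ is an estimate. The plan $s_i^*$ is a best reply if and only if $\sigma_{-i}=s_{-i}^*$. In particular, (i) holds.

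For~(ii), let $\sigma\in E_S(\bth)$ and $I=N\setminus S$. Suppose first that no $i\in I$ puts positive probability on $s_i^*$. Then all members of $I$ $\gamma$-obey their rules in the induced play, so $\pi(\sigma)$ is within $\delta$ of $\cC_S$. We may take $p=0$.

Suppose instead that some $i\in I$ puts probability $p>0$ on $s_i^*$. Then $\sigma_{-i}=s_{-i}^*$. If $p=1$, then $\sigma=s^*$ and any $y\in\cC_S\cap\Fco$ will do. If $p<1$, then $I=\{i\}$, because $s_j^*$ is not a best reply for any $j\neq i$. Conditioning $\sigma_i$ on the plans other than $s_i^*$ gives a profile in $E_S(\bth)$ to which the first case applies. Its payoff vector is the required $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:NTU}]
For~(i), let $v=\pi(b(\bth))$ in an infinite-order stable configuration of $G[K]$. Proposition~\ref{prop:nec}(iii) gives $v\in P(\Fco)$. The sets $X_S$ of that proposition are compact and convex, and they contain $0$. Put $\delta'=\delta-\rho|A|/K>0$. Write $x|_R$ for the vector obtained from $x$ by setting the coordinates outside $R$ to zero. For a level family $\cL\neq\{N\}$, consider the compact convex set
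\[
Y=\conv\{\,(x-\delta'\one)|_R\mid R\in\cL,\ x\in X_R\,\}.
\]
Suppose that a convex combination $\sum_Rc_R(x^R-\delta'\one)|_R$ is nonnegative. Then the level family $\{R\in\cL\mid c_R>0\}$ and the vectors $c_Rx^R\in X_R$ contradict Proposition~\ref{prop:nec}(ii). Hence $Y$ is disjoint from $\R^N_+$. Strict separation gives $\lambda^{\cL}\geq0$ with $\max_{y\in Y}\langle\lambda^{\cL},y\rangle<0$, and after a small perturbation $\lambda^{\cL}\in\R^N_{++}$. Thus
\begin{equation}\label{eq:sep}
\sum_{i\in R}\lambda_i^{\cL}\bigl(\pi_i(\sigma)-v_i-\delta'\bigr)<0
\qquad\text{for all $R\in\cL$ and $\sigma\in E_R(\bth)$.}
\end{equation}

Given a nonempty $S\subsetneq N$ and $\varphi_S$, let $S$ carry out a $K$-rounding $\varphi_S'$ by means of $\omega_S$. Let the other players play a Nash equilibrium, for their types, of the game that these plans induce. The resulting profile belongs to $E_R(\bth)$ for every $R\supseteq S$, and its action distribution is a product $(\varphi_S',\varphi_{-S})$. Replacing $\varphi_S'$ with $\varphi_S$ changes each payoff by at most $\rho|A|/K$. So~\eqref{eq:sep} yields~\eqref{eq:def} for the vector $v+\delta\one$. For $S=\varnothing$, use the action distribution of $b(\bth)$.

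For~(ii), normalize each $\lambda^{\cL}$ so that its coordinates sum to one. For each $S$, the minimum over $\varphi_{-S}$ of the largest left-hand side in~\eqref{eq:def} is a continuous, negative function of $\varphi_S$. By compactness there is $\kappa>0$ for which the sets
\[
\cC_S=\Bigl\{\,y\in\R^N\Bigm|\sum_{i\in R}\lambda_i^{\cL}(y_i-v_i)\leq-3\kappa
\text{ for all level }\cL\neq\{N\}\text{ and }S\subseteq R\in\cL\,\Bigr\}
\]
form an enforceable family.

Write $v=\pi(\varphi)$, choosing $\varphi=a^*$ if $v=\pi(a^*)$. Let $\varphi^K$ be a $K$-rounding of $\varphi$, let $s^*$ carry it out by means of $\omega_N$, and put $v^K=\pi(\varphi^K)$. The support of $\varphi^K$ lies in that of $\varphi$, so $\varphi$ is a mixture that gives positive weight to $\varphi^K$. A Pareto improvement on $v^K$ would therefore give one on $v$. Hence $v^K\in P(\Fco)$.

For large $K$, the vector $v^K$ is within $\kappa$ of $v$, and Theorem~\ref{thm:enforce} with $\delta=\kappa$ provides types $\bth$ for which $s^*$ is an equilibrium. If $S\in\cL\neq\{N\}$ and $\sigma\in E_S(\bth)$, then
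\begin{equation}\label{eq:margin}
\pi(\sigma)-v^K=(1-p)(y-v^K),\qquad\text{where }y\in\Fco\text{ and }\sum_{i\in S}\lambda_i^{\cL}(y_i-v_i^K)\leq-\kappa.
\end{equation}
Proposition~\ref{prop:suf} now applies to the monomorphic configuration in which $\bth$ plays $s^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TU}]
We first describe how a coalition $T$ can \emph{equalize} numbers $(e_i)_{i\in T}$ with mean $\bar e$, provided that $e_i-\bar e\leq B$ for all $i$. Each $i\in T$ names $j\in T\setminus\{i\}$ with probability
\[
p_{ij}=\frac{(e_i-\bar e)^+\,(\bar e-e_j)^+}{B\sum_{k\in T}(\bar e-e_k)^+},
\]
and otherwise names himself. We put $p_{ij}=0$ when the denominator vanishes. The expected net receipt of $i$ is then $\bar e-e_i$. The probabilities are continuous in $(e_i)$, since $0\leq p_{ij}\leq(e_i-\bar e)^+/B$. In what follows, the \emph{excess} $e_i$ of player~$i$ is his expected payoff before transfers, minus $v_i$.

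For~(i), it suffices to treat $m=1$. Let $v=\pi^B(b(\bth))$ in a stable configuration. Transfers cancel, so $v(N)\leq w(N)$. A player who keeps his money earns at least $\min\pi_i$ in any equilibrium among the others. Thus $v_i\geq\min\pi_i$ by Proposition~\ref{prop:nec}(i), and all excesses are at most $\rho$.

Suppose that $v(S)<w(S)-n\rho|A|/K$. Let $S$ use $\omega_S$ to carry out a $K$-rounding of a lottery that guarantees $w(S)$. Against any mixed profile $\sigma_{-S}$, the excesses of the members of $S$ have a positive mean $\bar e$, so they can be equalized. This defines mixed strategies $f(\sigma_{-S})$ for the members of $S$ that depend continuously on $\sigma_{-S}$. By Kakutani's theorem, there is a $\sigma_{-S}$ each of whose components is a best reply at $\sigma=(f(\sigma_{-S}),\sigma_{-S})$. (For $S=N$ this is vacuous.) Then $\sigma\in E_S(\bth)$. Gifts from outsiders are nonnegative, so every $i\in S$ earns at least $v_i+\bar e>v_i$. This contradicts Proposition~\ref{prop:nec}(i).

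For~(ii), let $v\in\Core^\circ(w)$. We verify the hypotheses of Theorem~\ref{thm:NTU}(ii) for $G^B$, with equal weights. We have $v_i\geq w(\{i\})\geq\min\pi_i$, and hence
\[
v_i=w(N)-\sum_{j\neq i}v_j\leq\min\pi_i+n\rho.
\]
All excesses thus lie in $[-n\rho,\rho]$, and any coalition can equalize them. If $N$ maximizes the total payoff and equalizes, it obtains $v$. So $v$ is feasible in $G^B$, and it is efficient because its total is maximal.

Let $S$ be a nonempty proper coalition, let $T=N\setminus S$, and fix a correlated strategy of $S$ in $G^B$. Let $T$ choose its actions so as to hold $S$ to at most $w(S)$ before transfers, and let $T$ equalize its own excesses. Then $e(S)<0$ and $e(N)\leq0$. Consider $R=S\cup Q$ with $Q\subsetneq T$. Gifts made by members of $S$ cannot raise the total payoff of $R$. This total, minus $v(R)$, is therefore at most
\begin{equation}\label{eq:interp}
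e(S)+\frac{|Q|}{|T|}\,e(T)=\Bigl(1-\frac{|Q|}{|T|}\Bigr)e(S)+\frac{|Q|}{|T|}\,e(N)<0.
\end{equation}
For $S=\varnothing$, let $\{1\}$ and $N\setminus\{1\}$ play minimax strategies against each other. The total payoff is at most $w(\{1\})+w(N\setminus\{1\})<v(N)$, so after equalization every $i$ earns less than $v_i$. Hence $v$ is defensible in $G^B$, and (ii) follows from $V_\infty\subseteq V_m$.

For~(iii), the sets $V_m(G^B[K])$ lie in a fixed compact set. By~(i), every limit point of their elements as $K\to\infty$ belongs to the core. If the core is empty, the sets are therefore eventually empty. If it has dimension $n-1$, they eventually lie in any given neighborhood of the core. Moreover, for each $\delta>0$ the core has a finite $\delta$-net contained in $\Core^\circ(w)$, and (ii) applies to each point of the net. This proves convergence in the Hausdorff metric.

Finally, we verify that the barrier in~(ii) is uniform. Let $\rho'$ be the value of $\rho$ for $G^B$. With all weights equal to $1/n$, \eqref{eq:margin} implies that $\|x^S\|_\infty\leq-\rho'x^S(S)/(n\kappa)$ for every mutation, every focal equilibrium, and every $S\neq N$. Also $x^N(N)\leq0$ when $J=N$, because $v^K(N)=w(N)$. The left-hand sides of~\eqref{eq:avg} add up to
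\[
\sum_{S\subseteq J}t^S\Bigl(x^S(S)-\sum_{i\in J\setminus S}t_ix_i^S\Bigr).
\]
This is nonpositive as soon as $t_i\leq\kappa/\rho'$ for all $i\in J$, and then one of the alternatives in Definition~\ref{def:stable} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Averaging a profile that maximizes the total payoff over all permutations of $N$ shows that $\bar v\in P(\Fco)$. Suppose that $\bar v\in\Core^\circ(w)$. For a nonempty proper $S$, average a minimax strategy of $T=N\setminus S$ over the permutations of $T$. It still holds $S$ to $w(S)$, and it gives all members of $T$ the same payoff against any $\varphi_S$. So~\eqref{eq:interp} applies without transfers. For $S=\varnothing$, average the lottery used in the previous proof over the permutations of $N$. Thus $\bar v\in\cD$, and Theorem~\ref{thm:NTU}(ii) gives the first claim.

If $\bar v\notin\Core(w)$, then $w(S)/|S|>w(N)/n$ for some nonempty proper $S$. An optimal strategy of $S$, averaged over the permutations of $S$, guarantees $w(S)/|S|$ to each of its members. Every defensible vector must then have a coordinate greater than $w(S)/|S|$. Hence $\bar v\notin\overline{\cD}$, and Theorem~\ref{thm:NTU}(i) gives the second claim.
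\end{proof}


\begin{thebibliography}{99}

\bibitem[Abreu and Matsushima(1992)]{AM92}
D.~Abreu and H.~Matsushima.
Virtual implementation in iteratively undominated strategies: Complete information.
\emph{Econometrica}, 60:993--1008, 1992.

\bibitem[Agastya(1999)]{Agastya}
M.~Agastya.
Perturbed adaptive dynamics in coalition form games.
\emph{Journal of Economic Theory}, 89:207--233, 1999.

\bibitem[Aumann(1959)]{Aumann59}
R.~J. Aumann.
Acceptable points in general cooperative $n$-person games.
In \emph{Contributions to the Theory of Games IV}, pages 287--324. Princeton University Press, 1959.

\bibitem[Aumann(1974)]{Aumann74}
R.~J. Aumann.
Subjectivity and correlation in randomized strategies.
\emph{Journal of Mathematical Economics}, 1:67--96, 1974.

\bibitem[Aumann and Maschler(1995)]{AM95}
R.~J. Aumann and M.~Maschler.
\emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

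\bibitem[Birmpas et~al.(2020)]{Birmpas}
G.~Birmpas, J.~Gan, A.~Hollender, F.~J. Marmolejo-Coss\'{\i}o, N.~Rajgopal, and A.~A. Voudouris.
Optimally deceiving a learning leader in Stackelberg games.
arXiv:2006.06566, 2020.

\bibitem[Blackwell(1956)]{Blackwell}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem[Cooper et~al.(2024)]{COC}
E.~Cooper, C.~Oesterheld, and V.~Conitzer.
Characterising simulation-based program equilibria.
arXiv:2412.14570, 2024.

\bibitem[Dekel et~al.(2007)]{DEY}
E.~Dekel, J.~C. Ely, and O.~Yilankaya.
Evolution of preferences.
\emph{Review of Economic Studies}, 74:685--704, 2007.

\bibitem[Govindan and Wilson(2005)]{GW}
S.~Govindan and R.~Wilson.
Essential equilibria.
\emph{Proceedings of the National Academy of Sciences}, 102:15706--15711, 2005.

\bibitem[G{\"u}th and Yaari(1992)]{GY}
W.~G{\"u}th and M.~E. Yaari.
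Explaining reciprocal behavior in simple strategic games: An evolutionary approach.
In U.~Witt, editor, \emph{Explaining Process and Change}, pages 23--34. University of Michigan Press, 1992.

\bibitem[Heller and Mohlin(2019)]{HM}
Y.~Heller and E.~Mohlin.
Coevolution of deception and preferences: Darwin and Nash meet Machiavelli.
\emph{Games and Economic Behavior}, 113:223--247, 2019.

\bibitem[Herold and Kuzmics(2009)]{HK}
F.~Herold and C.~Kuzmics.
Evolutionary stability of discrimination under observability.
\emph{Games and Economic Behavior}, 67:542--551, 2009.

\bibitem[Newton(2012)]{Newton}
J.~Newton.
Recontracting and stochastic stability in cooperative games.
\emph{Journal of Economic Theory}, 147:364--381, 2012.

\bibitem[Qin(1993)]{Qin}
C.-Z. Qin.
The inner core and the strictly inhibitive set.
\emph{Journal of Economic Theory}, 59:96--106, 1993.

\bibitem[Robson(1990)]{Robson}
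A.~J. Robson.
Efficiency in evolutionary games: Darwin, Nash and the secret handshake.
\emph{Journal of Theoretical Biology}, 144:379--396, 1990.

\bibitem[Shapley(1969)]{Shapley}
L.~S. Shapley.
Utility comparison and the theory of games.
In \emph{La D\'ecision}, pages 251--263. \'Editions du CNRS, 1969.

\bibitem[Tu and Juang(2018)]{TJ18}
Y.-S. Tu and W.-T. Juang.
Evolutionarily stable preferences against multiple mutations in multi-player games.
arXiv:1810.12660, first posted in 2018. References are to the revised version.

\bibitem[Tu and Juang(2024)]{TJ24}
Y.-S. Tu and W.-T. Juang.
Evolution of preferences in multiple populations.
\emph{International Journal of Game Theory}, 53:211--259, 2024.

\bibitem[von Neumann and Morgenstern(1944)]{vNM}
J.~von Neumann and O.~Morgenstern.
\emph{Theory of Games and Economic Behavior}. Princeton University Press, 1944.

\end{thebibliography}

\end{document}
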